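\documentclass[aps,prl,showpacs,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SB}{S_{\mathrm B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{One Approximate Belief Propagation Solution Gives the Free Energy\\
of Every Soft Model on Almost Every Sparse Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Loop calculus attaches a series to each solution of the Belief Propagation (BP) equations, but it
does not say whether any solution makes the correction small. We settle this, to exponential order
and for approximate solutions, on almost every factor graph with bounded degrees and $N$ edges. Take
any model with a fixed finite alphabet and uniformly bounded log-factors, even one chosen after the
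graph. Then some messages satisfy the BP equations with total error $o(N)$ and have a Bethe free
energy within $o(N)$ of the true free energy. Nothing is assumed about uniqueness, convexity or
replica symmetry. For a model fixed in advance, such messages describe the pure states of the Gibbs
measure, and the entropy of a typical pure state equals its Bethe entropy up to $o(N)$. With hard
constraints we prove only that the optimal Bethe value bounds the log-partition function from above,
up to $o(N)$.
\end{abstract}

\pacs{05.50.+q, 75.10.Nr, 89.70.+c}

\maketitle

Diluted spin glasses, constraint satisfaction problems and sparse codes are all described by
products of local factors on a large graph of bounded degree. In most of these examples the graph is
drawn at random. It then has very few short loops but an enormous number of long ones, and at low
temperature the long loops can change the free energy at leading order.

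The standard tool for such models is the approximation of Bethe and Peierls \cite{Bethe}, known in
information science as Belief Propagation (BP) \cite{Gallager}. Its solutions are the stationary
points of the Bethe free energy \cite{YFW}. Chertkov and Chernyak \cite{CC} showed that the
partition function $Z$ equals the BP value $Z_0$ times a finite series over generalized loops. Each
solution has its own series. They therefore posed the problem of finding the solution with the
smallest correction. They warned that it need not be the absolute minimum of the Bethe free energy,
and allowed that for some models no solution may be adequate.

The cavity method \cite{MP,MM} takes a definite position on this problem for random graphs. It
postulates that the Gibbs measure splits into pure states, that each state solves the BP equations,
and that the free energy of each state is its Bethe free energy. The first two postulates have been
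proved in approximate form \cite{CPstates,CPlattice}. The third, to our knowledge, has not been
established for general sparse models once replica symmetry is broken. This leaves three questions.
Is there always a BP solution whose loop correction is subexponential? Which solution is it? Is its
existence a property of the model or of the graph? We answer them for approximate solutions and
bounded interactions. The solution exists, a typical pure state supplies it, and a single random
graph works for all models at once.

The paper proceeds as follows. We introduce the model and state two theorems, one for all models on
a typical graph and one for the pure states of a given model. The derivation has five steps. First we
count replicas and bound the entropy of a pure state by its Bethe entropy. Next we cut edges to
obtain the BP equations and the effect of rewiring two edges. The third step is the main one. It
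proves the reverse entropy bound by applying a logarithmic Sobolev inequality to the graph,
conditioned on many replicas. We then produce pure states by clamping, and finally pass to all models
by tilting the law of the graph. We close with a comparison to earlier work and the limits of the
result.

\medskip
{\bf Factor-Graph Model.} Fix an alphabet $\Omega$ of $q\ge2$ letters and a degree bound $\Delta$.
There are $n$ variables $i$ and $m$ factors $a$, with prescribed degrees $1\le d_i,d_a\le\Delta$ and
$\sum_id_i=\sum_ad_a=N$. Factor $a$ has an ordered set $\partial a$ of $d_a$ \emph{ports}, and
variable $i$ has $d_i$ ordered \emph{slots}. A \emph{graph} $\Gamma$ is one of the $N!$ bijections
from ports to slots, so multiple edges are allowed. Port $j$ belongs to the factor $a(j)$ and is
attached by $\Gamma$ to the variable $i(j)$. The ports attached to $i$ form the set $\partial i$.
The \emph{switching} $\Gamma^{jj'}$ is obtained by exchanging the slots of the ports $j$ and $j'$.

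A \emph{model} is a list of non-negative functions $g_i$ on $\Omega$ and $f_a$ on
$\Omega^{\partial a}$. In a configuration $\sigma\in\Omega^n$, factor $a$ reads the vector
$\sigma_a=(\sigma_{i(j)})_{j\in\partial a}$, and
\begin{equation}
 w(\sigma)=\prod_ig_i(\sigma_i)\prod_af_a(\sigma_a),\qquad Z=\sum_\sigma w(\sigma),\qquad
 \mu=w/Z .
\end{equation}
The model is \emph{$J$-soft} if $|\ln g_i|\le J$ and $|\ln f_a|\le J$ everywhere. The factors may all
be different. The vertex model of \cite{CC} is the case $q=2$, $d_i=2$. Pair interactions on a graph
with given degrees are the case $d_a=2$.

We write $\|\cdot\|$ for the $\ell^1$ norm, $S$ for the entropy of a distribution, $H$ for the
entropy of a random variable, and $\KL$ for relative entropy. A distribution $\nu$ on $\Omega^n$ has
marginals $\nu_i$ and $\nu_a$, and we put $\nu_j=\nu_{i(j)}$. Its Bethe entropy and Bethe free energy
are
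\begin{equation}
 \SB(\nu)=\sum_aS(\nu_a)+\sum_iS(\nu_i)-\sum_jS(\nu_j),\qquad
 {\cal F}(\nu)=-\sum_a\langle\ln f_a\rangle_{\nu_a}-\sum_i\langle\ln g_i\rangle_{\nu_i}-\SB(\nu).
\end{equation}
These expressions make sense for any locally consistent family of marginals, and ${\cal F}_{\min}$
denotes the minimum over all such families. For $\nu$ supported where $w>0$,
\begin{equation}\label{gibbs}
 \ln Z+{\cal F}(\nu)=\KL(\nu\|\mu)+S(\nu)-\SB(\nu).
\end{equation}

For a $J$-soft model, \emph{messages} are probability vectors $x_j,y_j$ on $\Omega$, one pair per
port, with entries at least $c_0=q^{-1}e^{-2J(\Delta+1)}$. They define beliefs and a BP partition
function,
\begin{equation}
 b_a(\tau)=\frac{f_a(\tau)}{Z_a}\prod_{j\in\partial a}x_j(\tau_j),\quad
 b_i=\frac{g_i}{Z_i}\prod_{j\in\partial i}y_j,\quad
 b_j=\frac{x_jy_j}{Z_j},\quad
 Z_0=\frac{\prod_aZ_a\prod_iZ_i}{\prod_jZ_j},
\end{equation}
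where $Z_a,Z_i,Z_j$ are normalizations. Let $b_a|_j$ be the marginal of $b_a$ at port $j$. The BP
equations say that $b_{a(j)}|_j=b_j=b_{i(j)}$ for every $j$. We compare messages with a distribution
through
\begin{equation}
 D(\nu;x,y)=\sum_a\|\nu_a-b_a\|+\sum_i\|\nu_i-b_i\|+\sum_j\|\nu_j-b_j\| .
\end{equation}
By the triangle inequality, $D$ controls the violation of the BP equations:
\begin{equation}\label{resid}
 \sum_jr_j\le2\Delta D,\qquad r_j=\big\|b_{a(j)}|_j-b_j\big\|+\|b_{i(j)}-b_j\| .
\end{equation}
Expanding the logarithms, in which the messages cancel, gives
\begin{equation}\label{bethe}
 \ln Z_0+{\cal F}(\nu)=\sum_a\KL(\nu_a\|b_a)+\sum_i\KL(\nu_i\|b_i)-\sum_j\KL(\nu_j\|b_j)=O(D).
\end{equation}
The last estimate holds because all beliefs are bounded below in terms of $q,\Delta,J$.

\medskip
{\bf One-solution formula.} Three errors are collected in
\begin{equation}
 \Phi(\nu,x,y)=\KL(\nu\|\mu)+D(\nu;x,y)+\big|\ln(Z/Z_0)\big| .
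\end{equation}
When $\Phi=o(N)$, the messages nearly solve the BP equations, they describe a state of nearly optimal
free energy, and $Z=Z_0e^{o(N)}$. Our main result is that this can be achieved.

\begin{theorem}\label{main}
Fix $q,\Delta$ and $J,\varepsilon,A>0$. For all sufficiently large $N$ and every degree sequence as
above, all but a fraction $e^{-AN}$ of the graphs have both of the following properties.

{\rm(a)} For every $J$-soft model there are $\nu,x,y$ with $\Phi(\nu,x,y)\le\varepsilon N$.

{\rm(b)} Every model with non-negative factors and $Z>0$ satisfies
$\ln Z\le-{\cal F}_{\min}+\varepsilon N$.
\end{theorem}

The model may be chosen after the graph is known. Since $A$ is arbitrary, the conclusion survives
conditioning on any event whose probability is at least exponentially small in $N$.

The loop series of \cite{CC} requires an exact BP solution, and its sum is then $Z/Z_0$. A small
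change of the model provides one.

\begin{corollary}\label{loops}
In the situation of Theorem~\ref{main}(a) there is a positive model $(\tilde f,\tilde g)$ on the same
graph with
\[
 \sum_a\|\ln(\tilde f_a/f_a)\|_\infty+\sum_i\|\ln(\tilde g_i/g_i)\|_\infty\le C\varepsilon N
\]
that has an exact BP solution satisfying $|\ln(\tilde Z/\tilde Z_0)|\le C\varepsilon N$. Here $C$
depends only on $q,\Delta,J$.
\end{corollary}

For a model fixed in advance we can say which solution to take. Call a law $P$ on graphs
\emph{$K$-smooth} if $P(\Gamma^{jj'})\le KP(\Gamma)$ for all $\Gamma,j,j'$. The uniform law is
$1$-smooth. A switching changes $\ln w$ and $\ln Z$ by at most $4J$, so the planted law
$P\propto Z$ is smooth too. The \emph{window} $B_j$ is the set of variables within graph distance
three of $a(j)$. It has at most $\Delta^3$ elements.

A \emph{clamped state} with parameter $\Theta$ is constructed as follows. Choose $T$ uniformly from
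$\{0,\dots,\Theta-1\}$, choose $T$ independent uniform ports, and let $I$ be the union of their
windows. Draw $\sigma^*$ from $\mu$ and put $\nu=\mu(\,\cdot\mid\sigma_I=\sigma^*_I)$. The average of
$\nu$ is $\mu$, so the clamped states decompose the Gibbs measure.

\begin{theorem}\label{states}
Fix $q,\Delta,J,K$, and let $\Theta\to\infty$ with $\Theta=o(N)$. Take a $J$-soft model, draw
$\Gamma$ from a $K$-smooth law, and let $\nu$ be a clamped state. There are messages $x,y$, depending
on $\Gamma$ and on the clamping, such that
\begin{equation}
 \E\,\Phi(\nu,x,y)=o(N),\qquad \E\,|S(\nu)-\SB(\nu)|=o(N).
\end{equation}
The estimates are uniform in the degree sequence, the model and the law.
\end{theorem}

The absolute minimum of ${\cal F}$ cannot replace these solutions. In a low-temperature spin glass
on a random regular graph, the paramagnetic solution already overestimates $Z$ exponentially
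\cite{MP}. Theorem~\ref{main}(b) shows that on a typical graph this is the only direction in which
the absolute minimum can be extensively wrong.

\medskip
{\bf Derivation of the one-solution formula.} The constants $C,c>0$ and those in $O(\cdot)$ depend
only on $q,\Delta,J,K$. In particular they do not depend on the number $k$ of replicas used below.
The symbol $o(\cdot)$ refers to an arbitrary sequence of instances with $N\to\infty$ and $k$ fixed.
Since the sequence is arbitrary, the conclusions are uniform.

\medskip
\emph{Step 1: Replicas.} Let $p_{jj'}$ be the $\ell^1$ distance between the law of
$(\sigma_{B_j},\sigma_{B_{j'}})$ under $\nu$ and the product of its two marginals. Put
$p=N^{-2}\sum_{j,j'}p_{jj'}$. Let $\Gamma$ have law $P$, and let $\nu$ be a function of $\Gamma$. We
call the pair $(\Gamma,\nu)$ \emph{pure} if $\E p\to0$.

Fix $k\ge2$. Given $\Gamma$, draw independent replicas $\sigma^1,\dots,\sigma^k$ from $\nu$. Define
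the \emph{colors} of variables, ports and factors by
\[
 s_i=(\sigma_i^1,\dots,\sigma_i^k),\qquad s_j=s_{i(j)},\qquad s_a=(s_j)_{j\in\partial a}.
\]
Given $\Gamma$, the color of any such object $u$ has law $\nu_u^{\otimes k}$. Let $U_0$ be the list of
the colors of all variables and factors. Suppose that $U$ is a function of the graph and the replicas
which determines $U_0$. Computing the joint entropy of graph and replicas in two ways gives
\begin{equation}\label{chain}
 H(\Gamma)+k\,\E S(\nu)=H(U)+H(\Gamma\mid U).
\end{equation}

We need three counting estimates. First, suppose that $s$ consists of $k$ independent samples from a
random distribution $\pi$ on $r$ points. The empirical frequencies of $s$ are a sufficient statistic
for $\pi$ and take at most $(k+1)^r$ values. Hence
\begin{equation}\label{type}
 H(s)\le k\,\E S(\pi)+r\ln(k+1).
\end{equation}

Next, let ${\cal A}$ be a fixed set of variables, or of ports, or of factors of equal degree. Let
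$z_\alpha$ count its elements of color $\alpha$, and put $M({\cal A})=|{\cal A}|!/\prod_\alpha z_\alpha!$.
The concave function $h(z)=\sum_\alpha z_\alpha\ln(\|z\|/z_\alpha)$ satisfies
$h(z)-o(N)\le\ln M({\cal A})\le h(z)$. For a pure pair,
\begin{equation}\label{Mlow}
 \E\ln M({\cal A})\ge k\sum_{u\in{\cal A}}\E S(\nu_u)-o(N).
\end{equation}
To see this, assign to the elements of ${\cal A}$ distinct ports whose windows contain their spins.
It follows that each $z_\alpha$ has conditional variance at most $kN^2p$, given $\Gamma$. Since
$h(z)/N$ is a uniformly continuous function of $z/N$, replacing $z$ by its conditional mean changes
$\E h$ by $o(N)$. At the mean, $h$ is $|{\cal A}|$ times the entropy of the average of the laws
$\nu_u^{\otimes k}$. Concavity of entropy gives (\ref{Mlow}).

Finally, let $M_*$ denote $M({\cal A})$ for the set of all ports. Concavity of $h$, and (\ref{type})
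applied to a uniformly chosen port, give
\begin{equation}\label{Mup}
 \E\ln M_*\le k\sum_j\E S(\nu_j)+qN\ln(k+1).
\end{equation}

\begin{lemma}\label{upper}
If $(\Gamma,\nu)$ is pure and $\max_\Gamma P(\Gamma)\le e^{AN}/N!$ for a fixed $A$, then
$\E\,(S(\nu)-\SB(\nu))_+=o(N)$.
\end{lemma}

\emph{Proof.} Use (\ref{chain}) with $U=U_0$. We have $H(\Gamma)\ge\ln N!-AN$. Given $U_0$, the graph
must join ports and slots of equal color, which leaves $N!/M_*$ possibilities. Bound $H(U_0)$ by the
sum of the entropies of its entries, and apply (\ref{type}) to each entry. Together with
(\ref{Mlow}) for the ports, this gives
\[
 k\,\E S(\nu)\le k\,\E\SB(\nu)+(A+C\ln k)N+o(N).
\]
As $k$ is arbitrary, $\limsup\E(S-\SB)/N\le0$.

Suppose that the event $S-\SB\ge\varepsilon N$ had probability at least $\varepsilon$ along a
subsequence. Conditioning on it would preserve the hypotheses, with $A+1$ in place of $A$, and would
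contradict the bound just proved. Since $|S-\SB|\le CN$, the lemma follows. \done

Any two graphs are connected by fewer than $N$ switchings. Lemma~\ref{upper} therefore applies to
every $K$-smooth law, with $A=\ln K$.

\medskip
\emph{Step 2: Cutting an edge.} In this step and the next, the model is $J$-soft, $P$ is $K$-smooth,
and the pair $(\Gamma,\mu)$ is assumed pure. For a port $j$ of a factor $a$ and $t\in\Omega$, put
\begin{equation}
 \rho_j^t(\sigma)=\frac{f_a(\sigma_a\text{ with entry }j\text{ replaced by }t)}{f_a(\sigma_a)},
 \qquad u_j(t)=\langle\rho_j^t\rangle_\mu .
\end{equation}
The function $\rho_j^t$ depends only on $\sigma_a$ and lies between $e^{-2J}$ and $e^{2J}$.

\begin{lemma}\label{cut}
There are messages with $\E D(\mu;x,y)=o(N)$. Moreover,
\begin{equation}\label{switch}
 \left|\ln\frac{Z(\Gamma^{jj'})}{Z(\Gamma)}\right|\le C\|u_j-u_{j'}\|+e_{jj'},
\end{equation}
where the $e_{jj'}$ are functions of $\Gamma$ with $0\le e_{jj'}\le C$ and
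$\E\sum_{j,j'}e_{jj'}=o(N^2)$.
\end{lemma}

\emph{Proof.} To \emph{cut} port $j$ is to detach it from $i=i(j)$ and let it read a new spin $t$.
The resulting measure is $\mu^j(\sigma,t)\propto w(\sigma)\rho_j^t(\sigma)$. In the cut graph, let $W$
be the vector read by $a(j)$. Let $V$ consist of $\sigma_i$ and the vectors read by all factors still
attached to $i$. Let $\delta_j$ be the $\ell^1$ distance between the $\mu^j$-law of $(V,W)$ and the
product of its marginals. We first show that the two ends of a typical cut edge are nearly
independent:
\begin{equation}\label{delta}
 \E\sum_j\delta_j=o(N).
\end{equation}

Choose distinct ports $j,j'$ uniformly and cut both, with new spins $t,t'$. For either of the two
freed slots $v$, define $V_v$ in the doubly cut graph as above, using the variable that owns $v$. Let
$\delta(v)$ be the distance of $(V_v,W)$ from independence in the doubly cut measure, where $W$ is
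still the vector read by $a(j)$. The doubly cut graph is the same for $\Gamma$ and $\Gamma^{jj'}$,
while the switching exchanges the two slots. Smoothness therefore gives
\begin{equation}\label{exchange}
 \E\,\delta(\Gamma(j))\le K\,\E\,\delta(\Gamma(j')).
\end{equation}

Except with probability $O(1/N)$, the factors $a(j)$ and $a(j')$ share no variable. The doubly cut
measure is then proportional to $\mu\rho_j^t\rho_{j'}^{t'}$. Under it, the joint law of
$(\sigma_{B_j},t)$ and $(\sigma_{B_{j'}},t')$ is within $Cp_{jj'}$ of the product of their laws under
$\mu^j$ and $\mu^{j'}$. The first of these two vectors determines $V_{\Gamma(j)}$ and $W$, and the
second determines $V_{\Gamma(j')}$. Hence $\delta(\Gamma(j'))\le Cp_{jj'}$ and
$\delta(\Gamma(j))\ge\delta_j-Cp_{jj'}$. Now (\ref{exchange}) and purity give (\ref{delta}).

Let $x_j$ and $y_j$ be the laws of $\sigma_i$ and $t$ under $\mu^j$. Changing one spin changes the
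weight by a factor of at most $e^{2J(\Delta+1)}$, so their entries are at least $c_0$. We claim that
\begin{equation}\label{local}
 \|\mu_j-b_j\|\le C\delta_j,\qquad
 \|\mu_a-b_a\|\le C\sum_{j\in\partial a}\delta_j,\qquad
 \|\mu_i-b_i\|\le C\sum_{j\in\partial i}\delta_j .
\end{equation}
If $j$ belongs to a multiple edge, then $\sigma_i$ occurs in both $V$ and $W$, so $\delta_j\ge c$.
Each bound is then trivial, and we may assume that the node in question has no multiple edge.

The measure $\mu$ is $\mu^j$ conditioned on the event $\sigma_i=t$, whose probability $\zeta_j$ is at
least $c$. Thus $\mu_j=x_jy_j/\zeta_j+O(\delta_j)$, which gives the first bound.

For the other two we use the following observation. Let $Q$ be a distribution on $\Omega^d$ with
$d\le\Delta$, and let $Q$, $F$ and $v_1,\dots,v_d$ take values between two positive constants.
Suppose that for every $j$
\begin{equation}\label{product}
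 Q(\tau)=F(\tau)\,v_j(\tau_j)\,\varphi_j(\tau)+O(\delta_j),
 \qquad\varphi_j\text{ independent of }\tau_j .
\end{equation}
Then $Q/(F\prod_jv_j)$ changes by a factor $1+O(\delta_j)$ when coordinate $j$ changes. Consequently
$Q$ is within $O(\sum_j\delta_j)$ of the normalization of $F\prod_jv_j$.

At a factor, $\mu_a(\tau)=x_j(\tau_j)\,\mu^j(W=\tau)/\zeta_j+O(\delta_j)$. The new spin enters $\mu^j$
only through $f_a$, so (\ref{product}) holds with $Q=\mu_a$, $F=f_a$ and $v_j=x_j$. This gives the
second bound.

At a variable, define a distribution on $\Omega^{\partial i}$ by
\[
 Q(\tau)\propto\sum_\sigma\frac{w(\sigma)}{g_i(\sigma_i)}\prod_{l\in\partial i}\rho_l^{\tau_l}(\sigma).
\]
The summand does not depend on $\sigma_i$, and $\mu_i(s)\propto g_i(s)Q(s,\dots,s)$. For
$j\in\partial i$, the value $Q(\tau)$ is proportional to the $\mu^j$-expectation of
\[
 \ind\{t=\tau_j\}\cdot g_i(\sigma_i)^{-1}\prod_{l\in\partial i\setminus j}\rho_l^{\tau_l}(\sigma).
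\]
The second factor is a function of $V$, bounded above and below. So (\ref{product}) holds with $F=1$
and $v_j=y_j$, and the third bound follows. Together, (\ref{delta}) and (\ref{local}) give
$\E D=o(N)$.

It remains to prove (\ref{switch}). Put
\[
 L_j(s,t)=\langle\ind\{\sigma_{i(j)}=s\}\rho_j^t\rangle_\mu=\mu^j(\sigma_{i(j)}=s,\,t)/\zeta_j .
\]
Summing over $s$ shows that $u_j=y_j/\zeta_j$. Hence $L_j(s,t)=x_j(s)u_j(t)+O(\delta_j)$. The trace of
$L_j$ is one, so $x_j\cdot u_j=1+O(\delta_j)$. For $a(j)\ne a(j')$,
\begin{align*}
 \frac{Z(\Gamma^{jj'})}{Z(\Gamma)}
 &=\sum_{s,s'}\Big\langle\ind\{\sigma_{i(j)}=s\}\rho_j^{s'}\;
   \ind\{\sigma_{i(j')}=s'\}\rho_{j'}^{s}\Big\rangle_\mu
  =\sum_{s,s'}L_j(s,s')L_{j'}(s',s)+O(p_{jj'})\\
 &=(x_j\cdot u_{j'})(x_{j'}\cdot u_j)+O(\delta_j+\delta_{j'}+p_{jj'})
  =1+O\big(\|u_j-u_{j'}\|+\delta_j+\delta_{j'}+p_{jj'}\big).
\end{align*}
The ratio always lies between $e^{-4J}$ and $e^{4J}$. Thus (\ref{switch}) holds with
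$e_{jj'}=C(\delta_j+\delta_{j'}+p_{jj'}+\ind\{a(j)=a(j')\})$. \done

\emph{Step 3: Switchings.} Lemma~\ref{upper} is lossy to the extent that the graph, given the colors,
fails to be uniform. By (\ref{switch}), exchanging two ports with nearly equal $u_j$ barely changes
$Z$, and many replicas reveal $u_j$ approximately. The following inequality converts this local
insensitivity into a bound on entropy. It is the modified logarithmic Sobolev inequality for random
transpositions \cite{MLSI}, and we include a short proof.

\begin{lemma}\label{lsi}
Partition the ports and slots into classes $\kappa$, each with $N_\kappa$ ports and $N_\kappa$ slots.
Every strictly positive law $Q$ on the class-preserving graphs satisfies
\begin{equation}
 \ln\prod_\kappa N_\kappa!-S(Q)\le\sum_\kappa\frac1{N_\kappa}\sum_{j,j'\in\kappa}G_{jj'},\qquad
 G_{jj'}=\E_Q\ln\frac{Q(\Gamma)}{Q(\Gamma^{jj'})}.
\end{equation}
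\end{lemma}

\emph{Proof.} Each $G_{jj'}$ is a relative entropy, so it is non-negative. Reveal the slots of the
ports in some order. When port $j$ is reached, let ${\cal R}$ be the set of unrevealed ports of its
class, including $j$. Switching $j$ with a uniform $j'\in{\cal R}$ leaves the revealed edges
unchanged. It also makes the slot of $j$ uniform among the remaining slots of the class. By data
processing and convexity of $\KL$, the mean conditional relative entropy of $\Gamma(j)$ with respect
to this uniform law is at most $|{\cal R}|^{-1}\sum_{j'\in{\cal R}}G_{jj'}$.

By the chain rule, these relative entropies add up to the left-hand side. Now average over a uniformly
random order. Each of the first $N_\kappa-1$ ports of class $\kappa$ contributes at most
$[N_\kappa(N_\kappa-1)]^{-1}\sum_{j,j'\in\kappa}G_{jj'}$, and the last contributes zero. \done

\begin{lemma}\label{lower}
$\E\,|S(\mu)-\SB(\mu)|=o(N)$.
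\end{lemma}

\emph{Proof.} By Lemma~\ref{upper} it suffices to show that $\E S(\mu)\ge\E\SB(\mu)-o(N)$. Take $k$
replicas from $\mu$, and estimate $u_j$ by
\[
 \hat u_j(t)=\frac1k\sum_{r=1}^k\rho_j^t(\sigma^r),\qquad \E\|\hat u_j-u_j\|\le Ck^{-1/2}.
\]
The \emph{tag} of port $j$ is the vector $\lfloor\sqrt k\,\hat u_j\rfloor$, rounded coordinatewise. It
is determined by the color of $a(j)$ and takes at most $\Lambda=(C\sqrt k)^q$ values. Give each slot
the color of its variable and the tag of the port attached to it. Let $U$ consist of $U_0$ and the tags
of all slots. A class $\kappa$ is a pair (color, tag). We bound both terms on the right of
(\ref{chain}) from below.

Given $U$, the possible graphs are exactly the class-preserving ones. Each replica has the same weight
$w$ on all of them, because every factor reads the same vector. The conditional law of the graph is
therefore
\begin{equation}\label{posterior}
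 Q(\Gamma)\propto P(\Gamma)\,Z(\Gamma)^{-k}.
\end{equation}
Lemma~\ref{lsi}, smoothness and (\ref{switch}) give
\begin{equation}\label{deficit}
 \E\ln\prod_\kappa N_\kappa!-H(\Gamma\mid U)\le N\ln K
 +k\,\E\sum_\kappa\frac1{N_\kappa}\sum_{j,j'\in\kappa}\big(C\|u_j-u_{j'}\|+e_{jj'}\big).
\end{equation}
Within a class, $\|u_j-u_{j'}\|\le\|u_j-\hat u_j\|+\|u_{j'}-\hat u_{j'}\|+qk^{-1/2}$. These terms
contribute at most $C\sqrt k\,N$ to (\ref{deficit}).

To treat the terms $e_{jj'}$, fix $\gamma>0$. The classes with $N_\kappa<\gamma N$ contain at most
$\gamma q^k\Lambda N$ ports in total, and $e_{jj'}\le C$. The other classes contribute at most
$k(\gamma N)^{-1}\E\sum_{j,j'}e_{jj'}=o(N)$. As $\gamma$ is arbitrary, the $e_{jj'}$ contribute $o(N)$.

Splitting the colors by tags gives $\prod_\kappa N_\kappa!\ge\Lambda^{-N}N!/M_*$. With (\ref{Mup}) we
conclude that
\begin{equation}\label{graphent}
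 H(\Gamma\mid U)\ge\ln N!-k\sum_j\E S(\mu_j)-C\sqrt k\,N-o(N).
\end{equation}

To bound $H(U)\ge H(U_0)$, sort the variables, and separately the factors, into bins. Two nodes in one
bin must have the same degree, and their functions $\ln g_i$ or $\ln f_a$ must differ by at most $1/k$
everywhere. For fixed $k$, boundedly many bins suffice. Let the group of permutations preserving the
bins act on the graph and the replicas by relabeling nodes, together with their ports and slots.

A relabeling changes each $\ln w(\sigma^r)$, and also $\ln Z$, by at most $(n+m)/k\le2N/k$. It changes
$\ln P(\Gamma)$ by at most $N\ln K$. So it changes the joint probability of the graph and the replicas
by a factor of at most $e^{CN}$, and the same holds for the probability of a value of $U_0$. The orbit
of a value of $U_0$ has $\prod_{\cal A}M({\cal A})$ elements, where ${\cal A}$ runs over the bins. Its
probability is therefore at most $e^{CN}/\prod_{\cal A}M({\cal A})$. By (\ref{Mlow}),
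\begin{equation}\label{colorent}
 H(U)\ge k\sum_a\E S(\mu_a)+k\sum_i\E S(\mu_i)-CN-o(N).
\end{equation}

Insert (\ref{graphent}), (\ref{colorent}) and $H(\Gamma)\le\ln N!$ into (\ref{chain}), and divide by
$k$. The result is
\[
 \E S(\mu)\ge\E\SB(\mu)-CN/\sqrt k-o(N).
\]
Let $N\to\infty$ and then $k\to\infty$. \done

\emph{Step 4: Clamping.} We now drop the assumption of purity and prove Theorem~\ref{states}. For any
graph and any distribution $\mu$, the clamped state satisfies
\begin{equation}\label{pin}
 \E p\le C\Theta^{-1/2},\qquad \E\,\KL(\nu\|\mu)\le C\Theta,
\end{equation}
with $C$ depending only on $q$ and $\Delta$. The second bound holds because
$\KL(\nu\|\mu)=-\ln\mu(\sigma_I=\sigma_I^*)$ has mean at most $|I|\ln q$, given $I$.

The first bound is the pinning lemma \cite{pinning}. Let $h_T$ be the entropy of the spins in a random
window, conditional on the spins in $T$ other random windows and averaged over the windows. Then
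$h_T-h_{T+1}$ is the mean conditional mutual information of two random windows. These differences sum
to at most $\Delta^3\ln q$. Average over $T<\Theta$ and apply Pinsker's inequality.

Condition on the following data: the chosen ports, the set $I$, all edges at variables of $I$, and the
values $\sigma_I^*$. Every edge explored in finding the chosen windows ends in $I$. Hence every graph
containing the recorded edges produces the same set $I$. The conditional law of the graph is thus
proportional to $P(\Gamma)\,\mu(\sigma_I=\sigma_I^*)$ on the graphs containing those edges.

Delete $I$ and the ports attached to it, substitute $\sigma^*_I$ into the factors, and drop the factors
that have no port left. This gives a \emph{reduced} $J$-soft model with $N-O(\Theta)$ ports. It is
determined by the data, and its Gibbs measure is $\nu$ restricted to the remaining variables. Up to a
constant determined by the data, $\mu(\sigma_I=\sigma_I^*)$ is the ratio of the reduced and the
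original partition functions. So the conditional law of the reduced graph is $Ke^{8J}$-smooth.

The windows of the reduced graph lie inside the original ones. By (\ref{pin}) and Markov's inequality,
the conditional mean of $p$ for the reduced model tends to zero in probability. Lemmas~\ref{cut}
and~\ref{lower} are uniform: for every $\varepsilon>0$ they give $\E(D+|S-\SB|)\le\varepsilon N$ once
$\E p$ and $1/N$ are small enough. We may therefore apply them conditionally on the data. The
exceptional data contribute $o(N)$, since $D+|S-\SB|\le CN$ always.

Restoring the clamped variables changes neither $S$ nor $\SB$. Put uniform messages on the deleted
ports, which changes $D$ by $O(\Theta)$. Thus $\E D(\nu;x,y)=o(N)$ and
$\E|S(\nu)-\SB(\nu)|=o(N)$. Finally, (\ref{gibbs}) and (\ref{bethe}) give
\[
 |\ln(Z/Z_0)|\le\KL(\nu\|\mu)+|S(\nu)-\SB(\nu)|+CD .
\]
Together with (\ref{pin}), this proves Theorem~\ref{states}. \done

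\emph{Step 5: Tilting.} We deduce Theorem~\ref{main}. Since $A$ is arbitrary, its two parts may be
treated separately.

For a fixed $J$-soft model, let $\Phi_*(\Gamma)$ be the infimum of $\Phi$ over $\nu,x,y$. Switch two
ports while keeping $\nu,x,y$ fixed. Then $\ln Z$ and $\KL(\nu\|\mu)$ change by $O(1)$. At most six
terms of $D$ change, and in $Z_0$ at most two of the $Z_i$ change, by bounded factors. Hence a
switching changes $\Phi_*$ by at most $C_1=C_1(q,\Delta,J)$.

For each $\lambda>0$, the law $P_\lambda\propto e^{\lambda\Phi_*}$ is therefore
$e^{C_1\lambda}$-smooth. Let $P_0$ be the uniform law. Theorem~\ref{states} gives
\begin{equation}
 \ln\E_{P_0}e^{\lambda\Phi_*}=\lambda\E_{P_\lambda}\Phi_*-\KL(P_\lambda\|P_0)
 \le\lambda\E_{P_\lambda}\Phi_*=o(N),
\end{equation}
uniformly in the model. So the fraction of graphs with $\Phi_*\ge\varepsilon N/2$ is at most
$e^{-\lambda\varepsilon N/2+o(N)}$.

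Moving to another $J$-soft model whose log-factors differ by at most $\eta$ changes $\Phi_*$ by at
most $C\eta N$, where $C$ depends only on $q,\Delta,J$. Choose $\eta$ with $C\eta\le\varepsilon/2$. The
$J$-soft models have an $\eta$-net of size $e^{A'N}$, with $A'$ independent of $N$ and $\lambda$. A
union bound with $\lambda\varepsilon/2>A+A'$ proves (a).

Suppose that (b) fails on at least a fraction $e^{-AN}$ of the graphs, for infinitely many $N$. Let $P$
be uniform on these graphs, and choose an offending model on each. Take $\Theta=\lceil\sqrt N\rceil$.
By (\ref{pin}) and Markov's inequality, each of these models has a clamped state $\nu$ with
$p=O(N^{-1/4})$ and $\KL(\nu\|\mu)=O(\sqrt N)$. Select one for each graph. By (\ref{gibbs}),
\[
 S(\nu)-\SB(\nu)\ge\ln Z+{\cal F}_{\min}-\KL(\nu\|\mu)\ge\varepsilon N-o(N).
\]
This contradicts Lemma~\ref{upper}, which uses no positivity. Theorem~\ref{main} is proved. \done

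\emph{Proof of Corollary~\ref{loops}.} By (\ref{resid}), $\sum_jr_j\le2\Delta\varepsilon N$. The
function
\[
 \tilde b_a(\tau)=b_a(\tau)+q^{1-d_a}\sum_{j\in\partial a}\big(b_{i(j)}-b_a|_j\big)(\tau_j)
\]
has marginal $b_{i(j)}$ at each port $j$. Keep it if $\tilde b_a\ge b_a/2$ everywhere. Otherwise
$\sum_{j\in\partial a}r_j\ge c$, and we replace it by $\prod_{j\in\partial a}b_{i(j)}(\tau_j)$. In both
cases $\|\ln(\tilde b_a/b_a)\|_\infty\le C\sum_{j\in\partial a}r_j$.

Let $\tilde y_j$ be the probability vector proportional to $y_jb_{i(j)}/b_j$, so that
$\|\ln(\tilde y_j/y_j)\|_\infty\le Cr_j$. Define
\[
 \tilde f_a=f_a\,\tilde b_a/b_a,\qquad \tilde g_i=g_i\prod_{j\in\partial i}y_j/\tilde y_j .
\]
In this model the messages $(x,\tilde y)$ give the beliefs $\tilde b_a$ at factors, $b_i$ at variables
and $b_{i(j)}$ at ports. They therefore solve the BP equations exactly. The log-factors change by
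$O(\sum_jr_j)$ in total, and hence so does $\ln Z$. The normalizations $Z_a$ and $Z_i$ are unchanged,
and each $\ln Z_j$ changes by $O(r_j)$. \done

{\bf Comments, Earlier Work and Outlook.} The argument is insensitive to replica symmetry breaking for
a simple reason. A pure state is selected using the graph, so the selection biases the law of the
graph. This bias costs only a bounded amount per switching, which is the term $N\ln K$ in
(\ref{deficit}). A gap between the entropy and the Bethe entropy, in contrast, is multiplied by the
number of replicas. The same margin absorbs the bias that comes from choosing the model after the
graph.

The closest earlier work is that of Coja-Oghlan and Perkins. In \cite{CPrs} they derived the BP
equations from replica symmetry, and obtained the Bethe formula when, in addition, the Bethe free
energy per variable converges. In \cite{CPstates,CPlattice} they used pinning to decompose general
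Gibbs measures on random factor graphs into approximate BP states. Our clamping and the first assertion
of Lemma~\ref{cut} are versions of that decomposition, reproved here because we need them for smooth
laws. The free energy formulas of \cite{CPlattice}, like that of Panchenko \cite{Panchenko}, require a
convexity condition and involve the whole weighted family of states. What is new here is the entropy
formula for a single state, Lemma~\ref{lower}, and its consequence for all models simultaneously.

Other rigorous treatments of the Bethe formula use correlation inequalities \cite{DM},
non-reconstruction hypotheses \cite{BC}, or special structure such as that of the permanent \cite{DJ}.
For log-supermodular models the Bethe value is a lower bound on every graph \cite{Ruozzi}. In a
different direction, Watanabe \cite{Watanabe} recovers $Z$ exactly from the Bethe values of all complex
solutions, for generic pair models on a large class of graphs.

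The count behind Lemma~\ref{upper} is the familiar first-moment meaning of the Bethe entropy
\cite{count}. The use of many replicas to obtain estimates that hold uniformly is due to Subag
\cite{Subag}, in the study of the Thouless-Anderson-Palmer free energy of mean-field spin glasses (see
also \cite{TAP}). Theorem~\ref{states} is a sparse counterpart of those representations. Its proof
uses no Parisi-type formula.

The result has definite limits. The degrees are bounded, and the two-sided statement needs bounded
log-factors, so it does not cover parity checks or other hard constraints. The solution is approximate.
Corollary~\ref{loops} makes it exact only for a nearby model, and bounds the sum of the loop series
rather than its individual terms or truncations. The proof uses the randomness of the graph, and we
make no claim for an arbitrary graph of large girth. Finally, the construction starts from a Gibbs
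sample and is not an efficient algorithm. It would be valuable to recognize the right solution from its
messages alone, and to extend the entropy formula to hard constraints.

\end{document}
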